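# The Worst-Case Cost of Functional Pruning with the Biweight Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Changepoints can be detected robustly by minimising a penalised cost built on the biweight loss. The standard exact algorithm, R-FPOP, stores a piecewise quadratic function, and its cost is governed by the number of pieces. For convex losses this number is at most linear in the number of observations, $n$, whereas the published bound for the biweight loss is quadratic. We show that the worst-case number of pieces for the biweight loss is $n\exp\{(\log n)^{1/3+o(1)}\}$. This is smaller than $n^{1+\epsilon}$ for every $\epsilon>0$, but larger than $n$ times any power of $\log n$. The upper bound holds for all data and all penalties. The lower bound holds for a wide range of penalties, including those proportional to $\log n$, on data for which no changepoint is inferred. Consequently the worst-case running time of R-FPOP is $n^2\exp\{(\log n)^{1/3+o(1)}\}$.

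## 1 Introduction

Penalised cost methods for detecting changepoints are practical on long series because they can be implemented by pruned dynamic programming. One of the most effective approaches is functional pruning (Johnson, 2013; Rigaill, 2015; Maidstone et al., 2017). This stores the optimal cost as a function of the parameter of the current segment, and updates it as each observation arrives. The function is held as a list of intervals, each with its own formula. The length of this list determines both storage and running time.

Fearnhead and Rigaill (2019) extended functional pruning to robust losses, calling their algorithm R-FPOP. They showed that a loss must be bounded to withstand arbitrarily extreme outliers, and recommended the truncated quadratic, or biweight, loss. This loss has since been used for constrained and for online detection (Runge et al., 2023; Romano et al., 2023). However, it is not convex. For convex losses they proved that $O(n)$ intervals suffice, building on Rigaill (2015). For the biweight loss they obtained $O(n^2)$ intervals and $O(n^3)$ time, although in their experiments it was about as fast as the square error loss.

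It is natural to ask whether the biweight loss really needs more intervals than a convex loss, and if so how many more. We know of no published improvement to the quadratic bound, and no published example that needs more than linearly many intervals. Recent geometric pruning rules (Romano et al., 2026) are for exponential family losses. For non-convex piecewise linear losses, Kolmogorov et al. (2016) give a linear bound under a total variation penalty, but only an exponential one once that penalty is truncated.

We answer the question with upper and lower bounds that agree up to a factor $(\log\log n)^2$ in the exponent. The problem is one about envelopes of curves, and we draw on ideas from that area. The upper bound uses a theorem of Szemerédi (1974) on Davenport–Schinzel sequences, and pointwise information inequalities of a kind that is standard in information theory (Han, 2003). The lower bound interleaves many copies of a smaller example, as do the superlinear constructions of Hart and Sharir (1986) and Wiernik and Sharir (1988). Its combinatorial pattern is reminiscent of the matrices of Pettie and Tardos (2024), which have $n\exp\{\Theta(\sqrt{\log n})\}$ non-zero entries. Our main difficulty is that every observation supplies the same curvature and the same change of slope, so the copies cannot be rescaled freely.

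Proofs are in the appendices.

## 2 Problem Definition

For data $y_1,\ldots,y_n$, a threshold $K>0$ and a penalty $\beta>0$, the biweight loss is
$$\gamma(y;\theta)=\min\{(y-\theta)^2,K^2\}.$$
We call $y\pm K$ the *knots* of the observation $y$. Put $Q_0=0$ and
$$Q_t(\theta)=\min_{0\le s<t}\Big\{Q_s+\beta+\sum_{i=s+1}^t\gamma(y_i;\theta)\Big\},\qquad Q_t=\min_\theta Q_t(\theta). \tag{1}$$
Thus $Q_t$ is the least penalised cost of segmenting the first $t$ observations, and $Q_t(\theta)$ is the least cost when the final segment has location $\theta$.

Let $N_t$ be the least number of intervals into which the line can be divided so that $Q_t(\theta)$ is a polynomial of degree at most two on each. R-FPOP stores these intervals, and updates them in $\Theta(N_t)$ arithmetic operations using
$$Q_{t+1}(\theta)=\min\{Q_t(\theta),Q_t+\beta\}+\gamma(y_{t+1};\theta).$$

We call the index $s$ in (1) a *candidate*. It helps to remove the part of (1) that is common to all candidates, by writing
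$$f_s(\theta)=\sum_{i=1}^s\gamma(y_i;\theta)-Q_s,\qquad Q_t(\theta)=\beta+\sum_{i=1}^t\gamma(y_i;\theta)-\max_{s<t}f_s(\theta). \tag{2}$$
A new interval can start only at a knot or where the maximising candidate changes.

## 3 Worst-Case Cost of R-FPOP

Our first result makes no assumptions on the data or the tuning constants.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge16$, all data and all $K,\beta>0$,*
$$N_n\le n\exp\{C(\log n)^{1/3}(\log\log n)^2\}.$$

The second shows that the exponent $1/3$ cannot be reduced. It is stated in terms of $\beta/K^2$, the lower bound on segment length that the biweight loss imposes.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$. Whenever $20\le\beta/K^2\le n/4$, there are data $y_1,\ldots,y_n$ for which*
$$N_t\ge n\exp\{c(\log n)^{1/3}\}\qquad\text{for all } n/2<t\le n.$$
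*The optimal segmentation of these data has no changepoints.*

Summing over the iterations gives the following.

**Corollary 3.** *For the biweight loss with $20\le\beta/K^2\le n/4$, the worst-case storage of R-FPOP is $n\exp\{(\log n)^{1/3+o(1)}\}$ and its worst-case running time is $n^2\exp\{(\log n)^{1/3+o(1)}\}$.*

The rest of this section is an informal guide to the proofs.

### 3.1 Bounding the Number of Intervals

Divide the range of $\theta$ into dyadic blocks, and count the pairs consisting of a block and a candidate that is optimal somewhere in it. At the coarsest scale there are at most $n$ pairs. We need to know how often this count can double as we pass through the roughly $\log_2 n$ scales that matter.

Suppose the count is about $2^hn$. Further doublings then force competing candidates to have increasingly similar slopes, by about $h$ binary digits per doubling. But each knot changes the slope by the fixed amount $2K$. As a result, once slopes agree to $x$ digits, the next doubling takes about $x$ scales. So $h$ doublings need of order $h^3$ scales, which suggests that $h$ is at most of order $(\log n)^{1/3}$.

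### 3.2 Constructing Difficult Data

Two observations a distance $2K$ apart act locally like one observation on a circle, with squared arc length as the loss. This lets us work with periodic functions, which can be placed side by side and shrunk.

We alternate two such operations. Each round doubles the number of intervals on which a useful candidate is optimal, and multiplies the eventual proportion of useful candidates by $9/16$. After $h$ rounds the net gain is $(9/8)^h$, and the data set has size $\exp\{O(h^3)\}$. Further observations, placed at a distant location, make the recursion (1) produce the constants $Q_s$ that we need.

## 4 Discussion

The biweight loss does have a higher worst-case cost than convex losses, but the additional factor is $n^{o(1)}$. The proof of Theorem 1 allows the constants $Q_s$ in (2) to be arbitrary. It therefore also applies when the number of segments is fixed, as in Rigaill (2015).

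The constants in Theorem 2 are very poor, and our examples say nothing about performance at realistic sample sizes. Their role is to rule out any general bound of the form $n(\log n)^p$. They apply to algorithms that store $Q_t(\theta)$ explicitly, and are not lower bounds for every way of minimising the penalised cost. We have not determined whether the factor $(\log\log n)^2$ in Theorem 1 can be removed.

## References

Fearnhead, P. and Rigaill, G. (2019). Changepoint detection in the presence of outliers. *Journal of the American Statistical Association*, 114:169–183. arXiv:1609.07363.

Han, T. S. (2003). *Information-Spectrum Methods in Information Theory*. Springer.

Hart, S. and Sharir, M. (1986). Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica*, 6:151–177.

Johnson, N. A. (2013). A dynamic programming algorithm for the fused lasso and $L_0$-segmentation. *Journal of Computational and Graphical Statistics*, 22:246–260.

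Kolmogorov, V., Pock, T., and Rolinek, M. (2016). Total variation on a tree. *SIAM Journal on Imaging Sciences*, 9:605–636.

Maidstone, R., Hocking, T., Rigaill, G., and Fearnhead, P. (2017). On optimal multiple changepoint algorithms for large data. *Statistics and Computing*, 27:519–533.

Pettie, S. and Tardos, G. (2024). A refutation of the Pach–Tardos conjecture for 0-1 matrices. arXiv:2407.02638.

Rigaill, G. (2015). A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points. *Journal de la Société Française de Statistique*, 156(4):180–205.

Romano, G., Eckley, I. A., Fearnhead, P., and Rigaill, G. (2023). Fast online changepoint detection via functional pruning CUSUM statistics. *Journal of Machine Learning Research*, 24.

Romano, G., Liehrmann, A., Fearnhead, P., and Rigaill, G. (2026). Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762.

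Runge, V., Hocking, T. D., Romano, G., Afghah, F., Fearnhead, P., and Rigaill, G. (2023). gfpop: an R package for univariate graph-constrained change-point detection. *Journal of Statistical Software*, 106(6).

Szemerédi, E. (1974). On a problem of Davenport and Schinzel. *Acta Arithmetica*, 25:213–224.

Wiernik, A. and Sharir, M. (1988). Planar realizations of nonlinear Davenport–Schinzel sequences by segments. *Discrete and Computational Geometry*, 3:15–47.

## Appendix A: Proof of Theorem 1

In both appendices we rescale so that $K=1/2$. Each loss then has second derivative 0 or 2 away from its knots, and its derivative jumps by $-1$ at each knot. Other notation is local to each appendix.

Cover the line by intervals of length $1/4$. Each loss is non-constant on at most five of them. On any one interval we may discard the constant losses, and keep only the best of any candidates whose functions differ by constants. So it suffices to consider one such interval, with
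$$f_s=\sum_{i\le s}\gamma(y_i;\cdot)+c_s,\qquad s=0,\ldots,n,$$
where the $c_s$ are arbitrary. The *winner* at $\theta$ is the largest $s$ that maximises $f_s(\theta)$. Ignoring finitely many points, the interval splits into maximal *runs* on which the winner is constant. With $L=\lceil\log_2n\rceil+2$, we must show that there are at most $n\exp\{O(L^{1/3}\log^2L)\}$ runs.

For $u=0,\ldots,L$, divide the interval into $2^u$ equal *blocks* of level $u$. Say that observation $i$ lies *between* candidates $s<t$ if $s<i\le t$. Observation $i$ is a *cut* for a block $B$ of level $u$ if one of the following holds:

1. it has a knot inside $B$;
2. $i$ is a multiple of $2^u$;
3. for some block $B^*\supseteq B$ of level $u^*\ge(u-1)/2$, it has a knot inside $B^*$, and its rank in time among such observations is a multiple of $2^{u^*}$.

A *slab* of $B$ is a maximal set of candidates with no cut between them. The total number of slabs at level $u$ is at most
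$$2^u+2n+n+\sum_{u^*\ge(u-1)/2}2n\,2^{u-2u^*}=O(n). \tag{3}$$
Every cut for a sub-block of $B$ is a cut for $B$. Hence each slab of $B$ lies within a slab of the sub-block.

For $s,t$ in one slab, $f_s'-f_t'$ is affine on $B$, and by the second rule it varies by at most $1/2$ there. Put $d_B(s,t)=\sup_B|f_s'-f_t'|$. For an integer $x\ge0$, split each slab into *classes of precision $x$* according to the values of $\lfloor2^xf_s'\rfloor$ at the two ends of $B$, taking limits from inside $B$. A class has diameter at most $2^{-x}$. For integer $r$, a subset of a slab with diameter at most $r2^{-x}$ meets at most $(r+1)^2$ classes. Classes of precision $\infty$ are single candidates.

Choose a point in each run, avoiding knots and ends of blocks. Among points that share both a winner and a block of level $L$, keep only one. Call the resulting set $\Omega$. We define three maps on $\Omega$:

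- $B_u$ gives the block of level $u$ containing the point;
- $R_u$ gives this block together with the slab of the winner;
- $Z_{u,x}$ gives this block together with the winner's class of precision $x$.

For a map $U$ on $\Omega$ and a point $\theta\in\Omega$, let $I(U)$ be minus the base 2 logarithm of the proportion of $\Omega$ on which $U$ equals $U(\theta)$. We use the same notation for tuples of maps. Refining a map cannot decrease $I$. Define
$$H(u,x)=I(Z_{u,x})-\log_2n,\qquad T(u,v)=I(R_u,B_v)-\log_2n,$$
$$S_x(u,v)=I(Z_{u,x},B_v)-I(Z_{u,x}).$$
Finally, put $\ell=\lceil L^{1/3}\rceil$ and $X=\ell^2$. Call a pair of levels $u<v$ *short* if $v\le\min\{u+X,2u+1\}$.

We need two lemmas, which are proved after the theorem.

**Lemma A.1.** *Let $B$ be a block of level $u$. Take $r$ candidates such that, between any two of them, at most $2^u$ observations have a loss that is non-constant on $B$. Consider an increasing sequence of points of $B$ whose winners are among these candidates, with consecutive winners distinct. Its length is $O(rL)$.*

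**Lemma A.2.** *There are a point of $\Omega$ and a number $1\le\kappa=O(\log L)$ such that the following hold at that point, for all levels and all $x\in\{0,\ldots,X,\infty\}$. Where they appear together, $u<v<w$.*

*(a) $H(u,0)$, $H(0,\infty)$ and $T(u,u+1)$ are at most $\kappa$.*

*(b) $H(u,x)\le H(u,x')\le H(u,x)+2(x'-x)+\kappa$ for $x\le x'\le X$.*

*(c) $T(u,v)\le H(u,x)+S_x(u,v)$ and $H(v,x)\le H(u,x)+S_x(u,v)+\kappa$.*

*(d) $S_x(u,w)\le S_x(u,v)+S_x(v,w)+\kappa$.*

*(e) Either $S_x(u,v)\le\kappa$ or $H(v,x)\le T(u,v)+\kappa$.*

*(f) If $(u,v)$ is short, then either $S_\infty(u,v)\le\kappa$ or $H(v,\infty)\le H(v,X)+\kappa$.*

**Proof of Theorem 1.** By Lemma A.1 at level $L$, the number of runs is $O(L|\Omega|)$. The map $Z_{L,\infty}$ is injective, so $H(L,\infty)=\log_2(|\Omega|/n)$. We bound this quantity at the point given by Lemma A.2.

**Part 1.** Call a step $(u,v)$ *$j$-good* if, for every $x\in\{0,\ldots,X,\infty\}$, either $S_x(u,v)\le\kappa$ or $H(v,x)\le j$. By (c), such a step satisfies
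$$H(v,x)\le\max\{j,\,H(u,x)+2\kappa\}. \tag{4}$$
By (e), a step is $j$-good if $T(u,v)\le j-\kappa$. By (b) and (f), it is also $j$-good if it is short and $H(v,X)\le j-\kappa$.

The *markers* are the multiples of $X$ and the powers of two in $\{1,\ldots,L\}$. There are at most $3\ell$ of them. A *$j$-chain* is a sequence $0=u_0<\cdots<u_m=L$ that contains all the markers and has $j$-good steps. Any step with no marker strictly inside it is short. By (a), the sequence of all levels is a $2\kappa$-chain.

**Part 2.** We show that a $j$-chain with $m$ steps, where $j\ge\kappa$, contains a $(j+28\kappa\ell)$-chain with at most $m/2+6\ell$ steps.

Split the chain into $\lceil m/(6\ell)\rceil$ portions of at most $6\ell$ steps, and relabel one portion as $u_0,u_1,\ldots$. Let $x_k$ be the largest $x\in\{0,\ell,2\ell,\ldots,X\}$ such that $H(u_i,x)\le j$ for some $i\le k$. This exists by (a), and is non-decreasing in $k$. By (4),
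$$H(u_k,x_k)\le j+12\kappa\ell. \tag{5}$$

Suppose that $i<k$, that $x_i=x_k$, and that $(u_i,u_k)$ is short. We claim that this step is $(j+28\kappa\ell)$-good. If $x_k=X$, the claim follows from (5) and Part 1.

Otherwise put $x=x_k+\ell$. Then $H(u_r,x)>j$ for all $r\le k$. As the original steps are $j$-good, $S_x(u_{r-1},u_r)\le\kappa$ for $i<r\le k$. So $S_x(u_i,u_k)\le12\kappa\ell$ by (d). Now (c), (b) and (5) give
$$T(u_i,u_k)\le(j+12\kappa\ell)+(2\ell+\kappa)+12\kappa\ell\le j+27\kappa\ell,$$
and the claim again follows from Part 1.

Keep the markers, and the first and last level of each stretch on which $x_k$ is constant. Apart from the markers, each portion contributes at most $2\ell+1\le3\ell$ steps. This leaves at most $3\ell\lceil m/(6\ell)\rceil+3\ell\le m/2+6\ell$ steps.

**Part 3.** Apply Part 2 a total of $\lceil\log_2L\rceil$ times. We obtain a $j$-chain with $m\le12\ell+1$ steps and $j=O(\kappa\ell\log L)$. By (a) and (4),
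$$H(L,\infty)\le j+2\kappa m=O(L^{1/3}\log^2L).\qquad\square$$

**Proof of Lemma A.1.** Suppose that five increasing points have winners $t,s,t,s,t$ with $s<t$. Then $\phi=f_t-f_s$ is alternately non-negative and negative at these points. So $\phi'$ has signs $-,+,-,+$ at four increasing points.

The derivative $\phi'$ decreases only through jumps, each of size at least one, so there is such a jump between the second and third points. Its total increase across $B$ is at most $2\cdot2^u\cdot2^{-u-2}=1/2$. Its fourth value is therefore below its first, a contradiction.

Thus the sequence of winners has no alternating subsequence of length six. Szemerédi (1974) proved that a sequence on $r$ symbols, with no adjacent repeats and no alternation of a given fixed length, has length $O(r\log^*r)$, where $\log^*$ is the iterated logarithm. This is $O(rL)$. $\square$

**Proof of Lemma A.2.** Draw the point uniformly from $\Omega$. A *list* of length $k$ for $U$ given $V$ assigns to each value of $V$ at most $k$ values of $U$. It *covers* a point if the point's value of $U$ is among those assigned to its value of $V$. For $\kappa_0>0$, each of the following statements fails with probability at most $2^{-\kappa_0}$:
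$$\text{if the list covers the point, then } I(U,V)\le I(V)+\log_2k+\kappa_0; \tag{6}$$
$$I(U,V,W)-I(V,W)\le I(U,V)-I(V)+\kappa_0. \tag{7}$$
For (6), each listed value at which it fails has conditional probability below $2^{-\kappa_0}/k$. For (7), the ratio $p(U\mid V)/p(U\mid V,W)$ has expectation at most one, and we apply Markov's inequality.

We will use $O(L^4)$ instances of (6) and (7). So, for some $\kappa_0=O(\log L)$, they all hold at one point. We take $\kappa$ to be a large enough multiple of $\log L$. It remains to supply the lists.

*Statement (a).* The map $Z_{0,\infty}$ takes $O(n)$ values, and by (3) so does $(R_u,B_{u+1})$. We show that $Z_{u,0}$ takes $O(nL)$ values. Statement (a) then follows from (6) with $V$ constant.

A *group* for $B$ is a subset of a slab with diameter at most one. It meets at most four classes of precision 0. Let $\nu(B)$ be the least number of groups that cover the winners of $\Omega\cap B$, and take such a cover. Its groups are also groups for each half of $B$. Call a group *shared* if it contains a winner from each half.

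Take two shared groups in one slab. Let $s$ in the first win in the left half, and let $t$ in the second win in the right half. Then $f_t'-f_s'$ is non-negative somewhere, so it is at least $-1/2$ throughout $B$. Exchanging the two groups, we see that any two of their members are within distance $5/2$.

The shared groups of a slab are therefore covered by 16 classes of precision 0, each of which is a group. By minimality there are at most 16 shared groups per slab. So $\sum_B\nu(B)$ increases by $O(n)$ at each level, by (3). It is at most $n+1$ at level 0, and hence is always $O(nL)$.

*Statements (b), (c) and (d).* A class of precision $x$ is a union of at most $4^{x'-x}$ classes of precision $x'$, which gives (b). The first part of (c) holds because $Z_{u,x}$ refines $R_u$.

Given $(Z_{u,x},B_v)$ there are at most four values of $Z_{v,x}$, so
$$I(Z_{u,x},Z_{v,x})\le I(Z_{u,x},B_v)+2+\kappa_0.$$
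This gives the second part of (c). It also gives (d), because by (7)
$$I(Z_{u,x},B_w)\le I(Z_{u,x},Z_{v,x},B_w)\le I(Z_{u,x},Z_{v,x})+S_x(v,w)+\kappa_0.$$

*Statement (e).* Call $\theta\in\Omega$ *interior* if there are points of $\Omega$ with the same value of $Z_{u,x}$ both to the left and to the right of the block $B_v(\theta)$. The other points are covered by a list of length two for $B_v$ given $Z_{u,x}$. For them, (6) gives the first alternative.

Take two interior points $\theta,\theta'$ with the same value of $R_u$ and in the same block $B'$ of level $v$. Let their winners be $s,s'$. Then $\phi=f_s-f_{s'}$ is quadratic on their block of level $u$, and by symmetry we may assume it is concave.

Let $\theta_-<\theta_+$ be points that make $\theta$ interior, with winners $s_-,s_+$. The function $f_{s_\pm}-f_{s'}$ is non-negative at $\theta_\pm$ and non-positive at $\theta'$. Its derivative is within $2^{-x}$ of $\phi'$. Hence, with $\xi_\pm=(\theta'+\theta_\pm)/2$,
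$$\phi'(\xi_-)\le2^{-x},\qquad\phi'(\xi_+)\ge-2^{-x}.$$
By concavity, $|\phi'|\le2^{-x}$ on $[\xi_-,\xi_+]$. This interval contains $\theta'$ and is at least half as long as $B'$. As $\phi'$ is affine, $d_{B'}(s,s')\le5\cdot2^{-x}$. When $x=\infty$ this makes $\phi$ constant, and hence zero, so $s=s'$ by our rule for ties.

Thus the interior points are covered by a list of length 36 for $Z_{v,x}$ given $(R_u,B_v)$. For them, (6) gives the second alternative.

*Statement (f).* For each block $B$ of level $u$, divide the candidates into *boxes* by cutting at every $2^u$th observation whose loss is non-constant on $B$.

Let $s<t$ be in one class of precision $X$ for a sub-block $B'$ of level $v$. By the third rule for cuts, fewer than $2^u$ observations between them have a knot inside $B$. Each other observation between them that is non-constant on $B$ contributes 2 to $(f_t-f_s)''$ on $B'$. Since $|(f_t-f_s)'|\le2^{-X}$ on $B'$, there are at most $2^{v-X+2}\le2^{u+2}$ of these. So a class meets $O(1)$ boxes.

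For each box of $B$, form a bipartite graph between its candidates and the sub-blocks of level $v$. Join a candidate to a sub-block if it wins at a point of $\Omega$ there. Consider a subgraph with $r$ candidates and $q$ sub-blocks, and choose a point for each edge. When these points are sorted, consecutive points share a winner at most $q-1$ times. By Lemma A.1 the subgraph has $O(rL)+q$ edges.

By repeatedly removing a vertex of least degree, we can assign each edge to one of its ends so that every vertex receives $O(L)$ edges. Edges assigned to candidates give a list of length $O(L)$ for $B_v$ given $Z_{u,\infty}$. Edges assigned to sub-blocks give a list of length $O(L)$ for $Z_{v,\infty}$ given $Z_{v,X}$, because a class meets $O(1)$ boxes. Every point is covered by one of these lists, and (6) gives (f). $\square$

## Appendix B: Proof of Theorem 2

Let $\psi(x)=\tfrac12\operatorname{dist}(x,\mathbb Z)^2$, and call any translate of $\psi$ an *arc*. An arc has one knot per period, where its derivative jumps by $-1$. Elsewhere its second derivative is 1, and its derivative lies in $[-1/2,1/2]$. The centred arc $\bar\psi=\psi-1/24$ has mean zero and satisfies $|\bar\psi|\le1/12$. For a positive integer $R$,
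$$R^{-1}\bar\psi(Rx-z)\ \text{ is a sum of $R$ centred arcs with equally spaced knots.} \tag{8}$$
Indeed, the two periodic functions have the same second derivative, the same jumps in derivative and the same mean.

Most of the work is in the next lemma, which is proved after the theorem.

**Lemma B.1.** *There is a constant $C$ such that, for each integer $h\ge1$, there are $m\le2^{Ch^3}$ and functions $F_1=0,F_2,\ldots,F_B$ with the following properties.*

*(a) Each $F_{b+1}-F_b$ is a constant plus a sum of at least $2^{10}$ arcs, and there are at most $m$ arcs in total.*

*(b) There are at least $2^{-11}(9/8)^hm$ points in $[-1/4,1/4]$ at each of which one $F_b$ is strictly largest. Consecutive points have different $b$, and every $b$ occurs.*

**Proof of Theorem 2.**

**Part 1: the data.** Take the largest $h$ with $2^{Ch^3}\le\sqrt n/8$, and apply Lemma B.1. Let $R$ be the power of two with $n/64<Rm\le n/32$, so that $R\ge m$.

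Write $F_b$ as a sum of centred arcs plus a constant $c_b$. By (b), $F_b-F_1$ is non-negative somewhere and non-positive somewhere, so $|c_b|\le m/12$.

We will reproduce the functions $R^{-1}F_b(R\theta)$. By (8), each original arc becomes $R$ equally spaced arcs. List these in bit-reversed, or van der Corput, order. Any initial part of this list is a disjoint union of equally spaced sets whose sizes are distinct powers of two. By (8) its centred sum is at most $1/6$ in absolute value. So every partial sum $\Sigma$ of the whole sequence of new centred arcs satisfies
$$|\Sigma|\le\frac{m}{12R}+\frac16\le\frac14. \tag{9}$$

Define the *gain* of an observation as $g(y;\theta)=1/4-\gamma(y;\theta)\ge0$. To *enter* the arc $\psi(\theta-z)$, where $-1\le z<0$, append the observations $z$ and $z+1$. Their total gain is $1/6-2\bar\psi(\theta-z)$ for $|\theta|\le1/2$, and at most this elsewhere.

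Start the data with $s_1=\lceil4\beta\rceil$ observations equal to 10. Let $\Delta_s$ be one sixth of the number of arcs fully entered by time $s$, minus the gain at $\theta=10$ of observations $s_1+1,\ldots,s$. For $b=1,\ldots,B-1$ do the following.

1. Enter the arcs of $R^{-1}(F_{b+1}-F_b)(R\theta)$ in order. After each, if $\Delta>2$, append an observation equal to 10. From the first such observation onwards, $7/4<\Delta\le13/6$.
2. Append four or five pairs $10\pm d$, with $0\le d\le1/4$, chosen to make $\Delta=-2c_{b+1}/R$. Call the resulting time $s_{b+1}$.

The second step is possible because the required reduction lies in $[3/2,5/2]$, and a pair can supply any amount in $[3/8,1/2]$. At all times $-1/6\le\Delta\le13/6$. So far we have used at most $s_1+4Rm\le n/2$ observations. Complete the data with the values $20,30,40,\ldots$.

**Part 2: solving the recursion.** Let $G_t^0$ be the total gain of the first $t$ observations at $\theta=10$, and let $G_t$ be the maximum of their total gain over $\theta$. For all $s<t$ and all $\theta$,
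$$\sum_{i=s+1}^tg(y_i;\theta)\le G_t^0-G_s^0+4. \tag{10}$$
For $|\theta|\le2$, the excess over $G_t^0-G_s^0$ is at most $7/3$ from the range of $\Delta$, plus 1 from (9), plus $1/2$ from partly entered arcs. For $|\theta-10|\le1$, each observation equal to 10 and each complete pair $10\pm d$ has its largest gain at 10, so the excess is at most $1/2$. For other $\theta$ the left-hand side is at most $1/4$.

The first $s_1$ observations have gain at least $\beta\ge5$ at 10, and no gain when $|\theta-10|>1$. It follows that $G_t=G_t^0$ unless $t$ splits a pair $10\pm d$, and that $G_t^0\le G_t\le G_t^0+1/4$ always.

We claim that $t/4-Q_t=G_t-\beta$ for $t\ge1$. In (1), the candidate $s=0$ gives this value. By induction and (10), any $s\ge1$ gives at most $G_t-2\beta+17/4$, which is smaller. So the claim holds, no changepoint is inferred, and
$$f_s(\theta)=G_s-\beta-\sum_{i\le s}g(y_i;\theta)\qquad(s\ge1).$$

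**Part 3: counting intervals.** Restrict to $|\theta|\le1/2$. If $s\ge s_1$ splits neither an arc nor a pair, then
$$f_s=s_1/4-\beta+2\Sigma_s-\Delta_s,$$
where $\Sigma_s$ is the sum of the centred arcs entered so far. In particular,
$$f_{s_b}(\theta)=s_1/4-\beta+2R^{-1}F_b(R\theta).$$

Every other $f_s$ is bounded above by one of these functions. To see this, note first that $f_0=0\le f_{s_1}$. For $s\ge1$, appending an observation from an arc cannot increase $f_s$, appending one near 10 cannot decrease it, and the final padding leaves it unchanged. This deals with all candidates except those in step 1 from its first observation at 10 onwards. If such a candidate does not split an arc, then
$$f_s-f_{s_b}\le1-7/4+1/6<0.$$
If it does, then $f_s\le f_{s-1}$.

Now fix $t>n/2$. The interval $[-1/2,1/2]$ contains $R-1$ complete copies of the points in Lemma B.1(b). Take consecutive points $\theta_1<\theta_2$ in one copy. Let $q(\theta)$ be the expression in braces in (1) for the candidate $s_b$ that is best at $\theta_1$. Then $q(\theta)-Q_t(\theta)$ is non-negative, vanishes near $\theta_1$, and is positive at $\theta_2$.

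Suppose $Q_t(\theta)$ were a single quadratic on $[\theta_1,\theta_2]$. The difference could then first leave zero only at a knot of $q$. Its derivative jumps downwards there, which would make it negative. So $Q_t(\theta)$ changes formula between $\theta_1$ and $\theta_2$, and
$$N_t\ge(R-1)\{2^{-11}(9/8)^hm-1\}.$$
As $Rm>n/64$ and $h$ is of order $(\log n)^{1/3}$, the theorem follows. $\square$

**Proof of Lemma B.1.** Fix $D=2^{22h}$.

**Part 1: schemes.** A *scheme* has *stages* $\Phi_1=0,\Phi_2,\ldots,\Phi_{B+1}$, where $\Phi_{b+1}-\Phi_b$ is a constant plus a sum of $m_b\ge M$ arcs. Here $M$ is a power of two, and we write $m=\sum_b m_b$. For $1\le b\le B$ and $0\le a<D$ it has *curves*
$$F_{b,a}=\Phi_b+\pi_{b,a},\qquad\pi_{b,a}(x)=\tfrac12\epsilon ax^2+\lambda_{b,a}x+c_{b,a},$$
where $0\le\epsilon\le A/D$ and $|\lambda_{b,a}|\le A\le2^{-12}$.

Each curve has $k$ *marked points* in $[-1/4,1/4]$, and any two of these are separated by a marked point of another curve. At its marked points, a curve strictly exceeds all other curves. It exceeds those with a different value of $a$ by at least a *margin* $\mu$, where $0<\mu\le A$.

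A scheme is *flat with tolerance $\sigma\le1$* if $\epsilon=0$ and there are points $x_{b,a}\in[-1/4,1/4]$ such that, for each $\delta\in[0,\sigma]$, the curves
$$F_{b,a}^\delta(x)=F_{b,a}(x)-\delta\lambda_{b,a}(x-x_{b,a})$$
satisfy the same conditions, with the same marked points and margin.

The *efficiency* of a scheme is $kBM/m$.

**Part 2: new stages.** Take a scheme, a power of two $P\ge4D$, and $E\in\{1,D\}$ with $ME\ge D$. Put
$$\rho=\frac MP,\qquad\Lambda=\frac{2^{10}PE}{D},\qquad M'=\rho\Lambda=\frac{2^{10}ME}D,$$
$$V=\frac{3P}{4D},\qquad J=4EV=\frac{3\Lambda}{2^{10}},\qquad W=[-J,J].$$
For $0\le v<V$ put $\theta_v=4Ev$ and $\tau_v=2M-9\rho Dv/8$. Writing $\xi=\theta-\theta_v$, define
$$\Psi_{b,v,a}(\theta)=\Phi_b(\theta)+\tfrac12(\rho a-\tau_v)\xi^2+\lambda_{b,a}\xi.$$
Note that $M\le\tau_v-\rho a\le2M$. Order these functions lexicographically, and end the sequence with $\Psi_{B+1,0,0}$, taking $\lambda_{B+1,0}=0$.

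A *long arc* is a translate of $\Lambda\psi(\theta/\Lambda)$. We claim that, on $W$, each difference of consecutive functions is a constant plus a sum of at least $M'$ long arcs, with $\Lambda m$ long arcs in total.

Each difference is a sum of $r$ arcs and a quadratic. Let $\lambda$ be the slope of the quadratic at 0, and let $q/\Lambda$ be the second derivative of the whole difference. The values of $q$ are integers that sum to $\Lambda m$. We first show that $q$ long arcs represent the difference whenever
$$q\ge4|\lambda|+8rJ. \tag{11}$$
The $r$ arcs have at most $2rJ$ knots inside $W$, counted with multiplicity. For each, subtract a long arc with that knot. What remains on $W$ is a quadratic with second derivative $q'/\Lambda$, where $q'\ge q-2rJ$. Its slope at 0 has absolute value at most $|\lambda|+r/2+rJ\le q'/4$. Up to a constant it is therefore $q'(\theta-y)^2/(2\Lambda)$ with $|y|\le\Lambda/4$. On $W$ this is a sum of $q'$ identical long arcs.

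There are three kinds of step. In each, $q\ge M'$ and (11) holds.

- If $a$ increases, then $r=0$, $q=M'$ and $|\lambda|\le qJ/\Lambda+2A$.
- If $v$ increases, then $r=0$, $q=M'(D/8+1)\ge128ME$ and $|\lambda|\le qJ/\Lambda+8ME+2A$.
- If $b$ increases, then $r=m_b$, $q\ge\Lambda(m_b-27M/32)\ge\Lambda m_b/8$ and $|\lambda|\le2MJ+2A\le3m_bJ$.

This proves the claim. Hence $\Psi_{b,v,a}-\Psi_{1,0,0}$ agrees on $W$ with a $\Lambda$-periodic function $\tilde\Psi_{b,v,a}$, obtained by accumulating these long arcs and constants. After rescaling, these functions will be the new stages. The new value of $B$ is $BVD=3BP/4$.

We need one more estimate. For an integer $u$ with $|u|<E$, put $j=\theta_v+u$ and
$$w_j(\theta)=-\tfrac12\tau_v\xi^2+8A(2u\xi-u^2).$$
The integer $j$ determines $v$ and $u$. If $j'=\theta_{v'}+u'$, $d=j-j'$ and $|x|\le1/4$, then
$$w_j(j+x)-w_{j'}(j+x)\ge4Ad^2. \tag{12}$$
For $v'=v$, the difference equals $8A(d^2+2dx)$. For $v'\ne v$, put $\xi'=j+x-\theta_{v'}$. Then $|\xi'|\ge3E$ and $|d|\le4|\xi'|/3$, and the difference is at least
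$$(M/2-8A)\xi'^2-ME^2-A/2\ge\xi'^2/3\ge3d^2/16.$$

**Part 3: copying.** Suppose that $\epsilon>0$ and that $P=M/\epsilon$ is a power of two. Use Part 2 with this $P$, so that $\rho=\epsilon$. For $0\le u<E$ and $j=\theta_v+u$, consider
$$\Phi_b(\theta)+\pi_{b,a}(\theta-j)+w_j(\theta). \tag{13}$$
This is $\Psi_{b,v,a}$ plus an affine function of slope $\lambda^*=(16A-\epsilon a)u\in[0,16AD]$. Give it the marked points $j+x$, where $x$ runs over the marked points of $F_{b,a}$. These lie in $W$.

Put $\sigma=\mu/(32AD)$. Fix $\delta\in[0,\sigma]$, and subtract $\delta\lambda^*(\theta-j)$ from each function (13), noting that $\delta\lambda^*\le\mu/2$. We compare one function, at its marked point $j+x$, with a competitor indexed by $(b',a',j')$.

- If $j'=j$ and $a'=a$, the added terms cancel and the original strict inequality remains.
- If $j'=j$ and $a'\ne a$, the lead is at least $\mu-\mu/4$.
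- If $d=j-j'\ne0$, then $|\pi_{b',a'}(x+d)-\pi_{b',a'}(x)|\le2Ad^2$, and the two terms in $\delta$ total at most $Ad^2$. As $\Phi_{b'}$ has period 1 and $F_{b',a'}(x)\le F_{b,a}(x)$, inequality (12) gives a lead of at least $A$.

Functions with different $u$ fall under the last case. Separation of marked points is inherited from the original scheme.

Now replace $\Psi$ by $\tilde\Psi$, which does not affect comparisons on $W$. Divide both $\theta$ and the function values by $\Lambda$. Take $(b,v,a)$ as the new stage index, $u$ as the new second index, and $j/\Lambda$ as the point in the definition of flatness.

When $E=D$ and $16AD\le2^{-12}$, this gives a flat scheme with tolerance $\sigma$, and
$$(M,m,k,A,\mu)\ \mapsto\ (2^{10}M,\ \Lambda m,\ k,\ 16AD,\ A/\Lambda).$$
When $E=1$ and $M=D$, each new stage has just one curve, equal to that stage plus a constant, and the new value of $M$ is $2^{10}$. In both cases the efficiency is multiplied by $3/4$.

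**Part 4: doubling.** Take a flat scheme with tolerance $\sigma$. Use Part 2 with $E=D$ and
$$P\ge\max\{4MD^3/\mu,\ D/\sigma\}. \tag{14}$$
For $0\le u<D$ put $\delta=2u/(\Lambda+2u)\le\sigma$, and define
$$p(\theta)=\frac{16Au}\Lambda\xi(\xi+\Lambda)-8Au^2-\delta\lambda_{b,a}(\xi-x_{b,a})-(1-\delta)\lambda_{b,a}u+c_{b,a}.$$
The new curves are $\tilde\Psi_{b,v,a}+p$. We evaluate them on both $W$ and $W-\Lambda$, using the periodicity of $\tilde\Psi$. Since $\delta\Lambda=2u(1-\delta)$, direct substitution shows that $\Psi_{b,v,a}(\theta)+p(\theta)$ and $\Psi_{b,v,a}(\theta)+p(\theta-\Lambda)$ both have the form
$$F_{b,a}^\delta(\theta-j)+w_j(\theta)+\omega\xi^2,\qquad\omega=\frac{\rho a}2+\frac{16Au}\Lambda\in[0,\rho D].$$
Here $j=\theta_v+u$ in the first case and $j=\theta_v-u$ in the second.

For each marked point $x$ of $F_{b,a}$, mark both $\theta_v+u+x$ and $\theta_v-u+x-\Lambda$. On either side we compare with a competitor $(b',a',j')$ as before, using $\rho D^3\le\mu/4$.

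- If $j'=j$, the two curves have the same $\delta$. When $a'=a$ they also have the same $\omega$, so the strict inequality remains. When $a'\ne a$ the lead is at least $\mu-\rho D^3>0$.
- If $d=j-j'\ne0$, then
$$F_{b',a'}^{\delta'}(x+d)\le F_{b',a'}^{\delta}(x)+A|d|+A/2\le F_{b,a}^\delta(x)+2Ad^2.$$
The competitor's final term is at most $\rho D(|d|+D)^2\le Ad^2$. By (12) the lead is at least $A$.

The two sets of marked points of a curve are separated by marked points with another value of $v$, because $V\ge2$.

Change variable to $(\theta+\Lambda/2)/(4\Lambda)$, and divide the function values by $4\Lambda$. The marked points now lie in $[-1/4,1/4]$. By (8), each long arc becomes four arcs plus a constant. The function $p$ becomes a quadratic with second derivative $2^7Au$, whose slope at 0 is $-32Au\theta_v/\Lambda-\delta\lambda_{b,a}$.

Provided $2^7AD\le2^{-12}$, we therefore obtain a scheme whose new $\epsilon$ is $2^7A$, and
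$$(M,m,k,A,\mu)\ \mapsto\ (2^{12}M,\ 4\Lambda m,\ 2k,\ 2^7AD,\ A/(4\Lambda)).$$
The efficiency is multiplied by $3/2$.

**Part 5: iteration.** Start with $B=M=m=k=1$, $\Phi_2=\psi$, $A=D^{-3h-1}$, $\epsilon=A/D$ and
$$F_{1,a}(x)=\epsilon\Big(\frac{ax^2}2-\frac{a^2}{64D}\Big).$$
At the marked point $\sqrt{a/(16D)}$, this curve exceeds $F_{1,a'}$ by $\epsilon(a-a')^2/(64D)$. So we have a scheme with efficiency 1 and $A/\mu=64D^2$.

For $i=0,\ldots,h-1$, apply Part 3 with $E=D$, and then Part 4 with $P=P_i=D^{6h+10+5i}$. A round multiplies $A$ by $2^{11}D^2\le D^3$ and $M$ by $2^{22}$. So $A\le1/D$ and $M\le D$ throughout. Each use of Part 3 has $P$ a power of two with $P\le D^{3h+3}$. It therefore gives a margin of at least $D^{-6h-5}$, and the first requirement in (14) holds.

The second requirement is $P_i\ge32D^2A/\mu$, where $A$ and $\mu$ refer to the start of the round. This is clear for $i=0$. For $i\ge1$ we have $A/\mu=2^{19}DP_{i-1}$, so it follows from $P_i=D^5P_{i-1}$.

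After $h$ rounds, $M=D$ and the efficiency is $(9/8)^h$. Apply Part 3 once more, with $E=1$, and subtract the first curve from all the curves. The result satisfies (a). Its marked points satisfy (b), as their number is
$$kB=2^{-10}\cdot\tfrac34\cdot(9/8)^hm.$$
Each of the $2h+1$ operations multiplies $m$ by $D^{O(h)}$. Hence $m\le D^{O(h^2)}=2^{O(h^3)}$. $\square$
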